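# Averaging Shrinks Volume: A Short Proof of Radicalization under Iterated Prior Hacking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior hacking runs Jeffrey's update in reverse. Aw, Wang and Sidajaya showed that, for a strictly positive, invertible channel and full-support evidence, repeating it drives almost every prior to a pure state, and they classified the exceptions. Their proof rests on a spectral analysis at each mixed boundary fixed point and on the center-stable manifold theorem. We prove the same result with neither. Bayes' rule preserves volume in log-odds coordinates, and Jeffrey's update, an average of Bayes updates, shrinks it by the law of total covariance. The exceptional priors then have measure zero by one change of variables. The same estimate shows that a time-averaged form of radicalization survives when the channel and the evidence vary.

## I. Introduction

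It is well known that repeating Jeffrey's update on fixed evidence is an expectation–maximization (EM) algorithm, so that no step worsens the fit to the evidence [1]. The update can also be undone. Given a conclusion, one can solve for the prior that would have produced it, which is called *prior hacking* [2]. Where does an agent end up by doing this again and again?

Aw, Wang and Sidajaya answered this in their main result [3, Theorems 4 and 5, Corollary 3]. Every hacking trajectory converges. Its limit is the true state, a facet fixed point given by an M-projection, or a pure state, and the last of these occurs for almost every prior. They call this *radicalization*. The difficulty lies in the words "almost every". Their proof, the only one we know of, finds an expanding direction at each facet fixed point and then invokes the center-stable manifold theorem, as is done for saddle avoidance in optimization [4].

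It turns out that the fixed points need not be linearized at all. We show that Jeffrey's update $F$ shrinks a Dirichlet measure $\nu$ by a factor $c<1$ away from the pure states. The priors whose hacking trajectories stay in that region form a set $A$ with $A\subseteq F(A)$. Hence $\nu(A)\le c\,\nu(A)$, and $A$ is null.

This approach has clear precedents. Proving almost-everywhere convergence with a density is an idea of Rantzer [5], developed in discrete time in [6, 7]. Volume in logarithmic coordinates was used by Eshel and Akin for replicator dynamics [8], and by Cheung and Piliouras to show that multiplicative weights reach nearly pure strategies [9]. Weights of Dirichlet form are familiar Dulac functions in population dynamics [10]. The covariance identity we use is a form of the missing-information principle for EM [1]. Our contribution is to draw from it a volume inequality that holds throughout the simplex interior, and to see that this suffices for radicalization.

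The paper proceeds as follows. Section II shows what one Jeffrey update does to the fit (Theorem 1) and to volume (Theorem 2). Section III reverses the update and obtains the main result of [3] in full (Theorems 3 and 4, Corollary 2). Section IV compares the two proofs and treats changing evidence, and Section V concludes. Short proofs appear in place. The others are sketched in the text and completed in Appendix A. No result of [3] is assumed.

## II. One-Step Properties of Jeffrey's Update

We first fix the setting. Let $\Delta$ be the simplex of distributions on $\{1,\dots,d\}$, with $d\ge2$. Its vertices $\delta_x$ are the pure states, and $\mu$ is its $(d-1)$-dimensional Lebesgue measure. Throughout Sections II and III, the channel $\varphi(y|x)$ is a strictly positive, invertible, column-stochastic matrix, and the evidence $q$ is a distribution with full support. Write $m\in(0,1)$ for the smallest entry of $\varphi$.

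For a prior $\gamma\in\Delta$, Bayes' rule gives one posterior $r_y$ for each output $y$. Jeffrey's update averages them:

$$
r_y(x)=\frac{\varphi(y|x)\gamma(x)}{[\varphi\gamma](y)},\qquad F(\gamma)=\sum_y q(y)\,r_y. \tag{1}
$$

Equivalently,

$$
[F(\gamma)](x)=\gamma(x)\,g_x(\gamma),\qquad g_x(\gamma)=\sum_y\frac{q(y)\varphi(y|x)}{[\varphi\gamma](y)}\in[m,1/m]. \tag{2}
$$

The bounds hold because $\varphi(y|x)$ and $[\varphi\gamma](y)$ both lie in $[m,1]$. In particular, $F$ is continuous on all of $\Delta$ and preserves supports.

### A. Updating Improves the Fit

The fit to the evidence is measured by $\mathcal D(\gamma)=D_{\rm KL}(q\Vert\varphi\gamma)$, which is continuous and bounded on $\Delta$. We need two standard facts from EM theory.

**Theorem 1.**

*(a) For all $\gamma\in\Delta$, we have $\mathcal D(\gamma)-\mathcal D(F(\gamma))\ge\frac12\Vert F(\gamma)-\gamma\Vert_1^2$.*

*(b) A fixed point $s$ of $F$ is the unique minimizer of $\mathcal D$ on the smallest face of $\Delta$ containing $s$. In particular, $F$ has finitely many fixed points.*

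*Proof.* (a) By concavity of the logarithm,

$$
\mathcal D(\gamma)-\mathcal D(F(\gamma))=\sum_y q(y)\log\sum_x r_y(x)g_x(\gamma)\ge\sum_x[F(\gamma)](x)\log g_x(\gamma)=D_{\rm KL}(F(\gamma)\Vert\gamma).
$$

Now apply Pinsker's inequality, $D_{\rm KL}(a\Vert b)\ge\frac12\Vert a-b\Vert_1^2$.

(b) By Eq. (2), $g_x(s)=1$ on the support of $s$. For $z$ in the face, $\log t\le t-1$ gives

$$
\mathcal D(s)-\mathcal D(z)=\sum_y q(y)\log\frac{[\varphi z](y)}{[\varphi s](y)}\le\sum_x z(x)g_x(s)-1=0.
$$

Equality forces $\varphi z=\varphi s$, and so $z=s$. ∎

### B. Updating Shrinks Volume

We use the first $d-1$ entries of a distribution $z$, written $\bar z$, as coordinates on $\Delta$. Define

$$
\pi(\gamma)=\prod_{x=1}^d\gamma(x),\qquad v(\gamma)=\sum_y q(y)\,\big\Vert\bar r_y-\overline{F(\gamma)}\big\Vert_2^2. \tag{3}
$$

Thus $v$ measures how much the posteriors disagree with one another. It is continuous on the *closed* simplex, and

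$$
v(\gamma)>0\quad\text{for every non-pure }\gamma\in\Delta. \tag{4}
$$

Indeed, if $v(\gamma)=0$, then all the $r_y$ coincide. For $a\ne b$ in the support of $\gamma$, Eq. (1) would then make $\varphi(y|a)/\varphi(y|b)$ independent of $y$. Columns $a$ and $b$ would be proportional, hence equal, contradicting invertibility. With this, we can state the key estimate.

**Theorem 2.** *The map $F$ is a diffeomorphism of $\operatorname{int}\Delta$, and its Jacobian satisfies*

$$
0<\det DF(\gamma)\le e^{-v(\gamma)}\,\frac{\pi(F(\gamma))}{\pi(\gamma)}. \tag{5}
$$

*Proof.* Briefly, the derivative of a posterior with respect to the prior's log-odds is that posterior's covariance matrix. The derivative of $F$ is therefore an average of covariances. This falls short of the covariance of $F(\gamma)$ by a positive semidefinite matrix of trace $v(\gamma)$, and taking determinants gives Eq. (5). The computation is in Appendix A 1. ∎

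Eq. (5) says that $F$ shrinks the log-odds volume $d\mu/\pi$. That volume is infinite, but an arbitrarily small change of exponent makes it finite.

**Corollary 1.** *For each $\varepsilon>0$ there is a probability measure $\nu$ on $\operatorname{int}\Delta$, with the same null sets as $\mu$, such that every Borel set $A\subseteq\operatorname{int}\Delta$ satisfies*

$$
\nu(F(A))\le\int_A e^{\varepsilon-v}\,d\nu. \tag{6}
$$

*Proof.* Choose $\alpha>0$ with $m^{-d\alpha}=e^\varepsilon$. Let $\nu$ be the Dirichlet distribution with density proportional to $\pi^{\alpha-1}$. Eq. (2) gives $\pi(F(\gamma))\le m^{-d}\pi(\gamma)$, so by Eq. (5),

$$
\pi(F(\gamma))^{\alpha-1}\det DF(\gamma)\le e^{-v(\gamma)}\frac{\pi(F(\gamma))^\alpha}{\pi(\gamma)}\le e^{\varepsilon-v(\gamma)}\pi(\gamma)^{\alpha-1}.
$$

Integrate over $A$ and change variables on the left. ∎

## III. Limiting Properties of Prior Hacking

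Prior hacking is the map $F^{-1}$. For $\gamma\in\operatorname{int}\Delta$, we write its trajectory as $\eta_i=F^{-i}(\gamma)$, so that $\eta_0=\gamma$ and $F(\eta_{i+1})=\eta_i$.

### A. The Three Destinations

We adopt the terminology of [3]. Let $S$ be a proper face of $\Delta$ of positive dimension. The *M-projection* $s_S$ is the minimizer of $\mathcal D$ on $S$. If it lies in the relative interior of $S$, it is called the *facet fixed point* of $S$, and the interior priors with $\eta_i\to s_S$ form the *separatrix* $\mathcal P_S$. The interior priors with $\eta_i\to\delta_x$ are said to *radicalize*, and they form the *Bayes phase* $\mathcal B_x$.

**Theorem 3.** *Each $\gamma\in\operatorname{int}\Delta$ satisfies exactly one of the following:*

1. *$\gamma$ is the true state, meaning $\varphi\gamma=q$, and its trajectory is constant;*
2. *$\gamma$ lies on a separatrix $\mathcal P_S$;*
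3. *$\gamma$ lies in a Bayes phase $\mathcal B_x$.*

*Moreover, $\mathcal D(\eta_{i+1})>\mathcal D(\eta_i)$ whenever $\eta_{i+1}\ne\eta_i$.*

*Proof.* Briefly, Theorem 1(a) forces the step lengths to zero, so the trajectory settles at one of the finitely many fixed points. Theorem 1(b) identifies that point from the face it lies in. See Appendix A 2 for the details. ∎

### B. Separatrices Carry No Volume

We now come to the step that previously required invariant manifolds.

**Theorem 4.** *The union of all separatrices is a null set: $\mu\big(\bigcup_S\mathcal P_S\big)=0$.*

*Proof.* For $\varepsilon>0$, take $\nu$ from Corollary 1 and consider the relatively closed set

$$
A_\varepsilon=\{\gamma\in\operatorname{int}\Delta:\ v(F^{-i}(\gamma))\ge2\varepsilon\text{ for all }i\ge0\}.
$$

Hacking maps $A_\varepsilon$ into itself, that is, $A_\varepsilon\subseteq F(A_\varepsilon)$. Hence

$$
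\nu(A_\varepsilon)\le\nu(F(A_\varepsilon))\le e^{-\varepsilon}\,\nu(A_\varepsilon).
$$

Since $\nu$ is finite, $A_\varepsilon$ is null. By Eq. (6), so is each $F^n(A_\varepsilon)$.

If $\gamma\in\mathcal P_S$, then $v(\eta_i)\to v(s_S)>0$ by Eq. (4). So $\eta_n\in A_{1/k}$ for some positive integers $n,k$. All separatrices thus lie in $\bigcup_{n,k}F^n(A_{1/k})$, a countable union of $\mu$-null sets. ∎

**Corollary 2.** *For $\mu$-almost every $\gamma\in\operatorname{int}\Delta$, the trajectory $F^{-i}(\gamma)$ converges to a pure state.*

*Proof.* The first case of Theorem 3 holds for at most one prior, and the second only on a null set. ∎

## IV. Discussion

With the main result in hand, we consider what the argument saves and what else it gives.

### A. Where Is the Simplification?

Our proof of Theorem 3 follows the same outline as [3], which is the usual one for monotone iterations [11]. It is only shortened. The real difference is in Theorem 4.

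The proof in [3] linearizes $F$ at each facet fixed point, bounds the eigenvalues along the face, and treats the transverse directions separately. It then extends $F$ beyond the simplex, inverts it locally, and applies the center-stable manifold theorem. That theorem has a substantial proof of its own.

Here, these steps are replaced by one determinant, computed at an arbitrary interior point, and the change-of-variables formula. The only fact used about a facet fixed point is that its posteriors disagree.

### B. Does Radicalization Survive Changing Evidence?

It is asked in [3] how much of radicalization remains when $\varphi$ and $q$ vary. Since Corollary 1 does not refer to fixed points, it gives a partial answer. Invertibility of the channel can be relaxed as well.

**Theorem 5.** *Let $\mathcal K$ be a compact set of pairs $(\varphi,q)$, where $\varphi$ is a strictly positive $d'\times d$ channel with pairwise distinct columns and $q$ has full support. Fix a sequence in $\mathcal K$, with Jeffrey updates $F_1,F_2,\dots$, and put $\eta_i=F_i^{-1}(\eta_{i-1})$. Then, for almost every $\eta_0\in\operatorname{int}\Delta$,*

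$$
\frac1n\sum_{i=1}^n\max_x\eta_i(x)\longrightarrow1.
$$

*Proof.* See Appendix A 3. ∎

In other words, almost every agent is nearly certain nearly all of the time. The theorem does not assert that the agent stays certain of the same alternative, and it does not cover evidence chosen in response to the agent's prior.

## V. Conclusion

Radicalization follows from two properties of a single Jeffrey update. It improves the fit, so that hacking trajectories converge (Theorem 3). It also shrinks volume wherever the posteriors disagree, so that almost none of these trajectories converge to a mixed state (Theorem 4). The second property survives changes of channel and evidence (Theorem 5). It would be worthwhile to find which such changes still allow convergence to a single pure state.

## Appendix A: Proofs

### 1. Proof for Theorem 2

We first differentiate $F$, then bound the determinant, and finally check bijectivity.

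#### *Bayes' Rule Translates the Log-Odds*

For $z\in\operatorname{int}\Delta$, let

$$
\Sigma(z)=\operatorname{diag}(\bar z)-\bar z\bar z^{\mathsf T}.
$$

This is the covariance matrix, under $z$, of the indicators of the first $d-1$ inputs. Since $z$ has full support, $0\prec\Sigma(z)\preceq I$. The determinant formula for a rank-one update gives

$$
\det\Sigma(z)=\Big(1-\sum_{x<d}z(x)\Big)\prod_{x<d}z(x)=\pi(z).
$$

The log-odds $\theta_x=\log[\gamma(x)/\gamma(d)]$, for $x<d$, identify $\operatorname{int}\Delta$ with $\mathbb R^{d-1}$. With $\theta_d=0$ we have $\gamma(x)=e^{\theta_x}/\sum_{x'}e^{\theta_{x'}}$, and so $\partial\bar\gamma/\partial\theta=\Sigma(\gamma)$.

By Eq. (1), the log-odds of $r_y$ equal $\theta$ plus a constant vector. The same formula therefore gives $\partial\bar r_y/\partial\theta=\Sigma(r_y)$.

#### *Averaging Loses Covariance*

Write $f=F(\gamma)=\sum_y q(y)r_y$. The chain rule gives

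$$
DF(\gamma)\,\Sigma(\gamma)=\sum_y q(y)\Sigma(r_y)=\Sigma(f)-V,\qquad V=\sum_y q(y)(\bar r_y-\bar f)(\bar r_y-\bar f)^{\mathsf T}. \tag{A1}
$$

The second equality is the law of total covariance, and follows by expanding $V$. Note that $V\succeq0$ and $\operatorname{tr}V=v(\gamma)$.

Put $W=\Sigma(f)^{-1/2}\,V\,\Sigma(f)^{-1/2}$. By Eq. (A1), $\Sigma(f)-V$ is an average of positive definite matrices, so the eigenvalues $\lambda_j$ of $W$ lie in $[0,1)$. Since $\Sigma(f)^{-1}\succeq I$, their sum is $\operatorname{tr}(\Sigma(f)^{-1}V)\ge v(\gamma)$. Taking determinants in Eq. (A1) and using $1-\lambda\le e^{-\lambda}$, we get

$$
\det DF(\gamma)\,\frac{\pi(\gamma)}{\pi(f)}=\det(I-W)=\prod_j(1-\lambda_j)\in\big(0,\,e^{-v(\gamma)}\big].
$$

This is Eq. (5).

#### *Every Conclusion Has Exactly One Prior*

Bijectivity is what makes prior hacking well defined, and it is known from matrix scaling [2, 12]. We include a proof for completeness. Given $z\in\operatorname{int}\Delta$, consider on $\mathbb R^{d-1}$ the function

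$$
\Psi(\theta)=\sum_y q(y)\log\sum_x\varphi(y|x)e^{\theta_x}-\sum_x z(x)\theta_x.
$$

Its gradient is $\overline{F(\gamma)}-\bar z$, and its Hessian is $\sum_y q(y)\Sigma(r_y)\succ0$. Also, because $\theta_d=0$,

$$
\Psi(\theta)\ge\log m+\sum_x z(x)\Big(\max_{x'}\theta_{x'}-\theta_x\Big)\ge\log m+\Vert\theta\Vert_\infty\min_x z(x).
$$

So $\Psi$ is strictly convex and tends to infinity, and it has exactly one critical point. That is, $F(\gamma)=z$ has exactly one interior solution. A smooth bijection with nonzero Jacobian is a diffeomorphism. ∎

### 2. Proof for Theorem 3

#### *The Trajectory Converges*

Theorem 1(a), applied at $\eta_{i+1}$, gives

$$
\mathcal D(\eta_{i+1})-\mathcal D(\eta_i)\ge\tfrac12\Vert\eta_{i+1}-\eta_i\Vert_1^2. \tag{A2}
$$

This proves the last claim of the theorem. Since $\mathcal D$ is bounded, it also shows that $F(\eta_{i+1})-\eta_{i+1}=\eta_i-\eta_{i+1}\to0$. By continuity, all accumulation points are fixed. By compactness, the distance from $\eta_i$ to the set of fixed points then tends to zero.

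That set is finite by Theorem 1(b). Let $3\ell$ be the least distance between two of its points. Eventually each iterate is closer than $\ell$ to a fixed point, and each step is shorter than $\ell$. From then on the nearest fixed point $s$ cannot change, so $\eta_i\to s$.

#### *Identifying the Limit*

Let $S$ be the smallest face containing $s$, so that $s$ lies in its relative interior. By Theorem 1(b), $s$ is the unique minimizer of $\mathcal D$ on $S$.

- If $S$ is a vertex, case 3 holds.
- If $S$ is a proper face of positive dimension, then $s=s_S$ and case 2 holds.
- If $S=\Delta$, then Eq. (A2) gives $\mathcal D(\gamma)\le\mathcal D(s)$, so $\gamma=s$. Put $u(y)=q(y)/[\varphi\gamma](y)$. The fixed-point equations $g_x(\gamma)=1$ read $\varphi^{\mathsf T}u=\mathbf 1=\varphi^{\mathsf T}\mathbf 1$. Invertibility gives $u=\mathbf 1$, so case 1 holds.

The three cases have different limits, so they exclude one another. ∎

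### 3. Proof for Theorem 5

The proofs of Theorem 2 and Corollary 1 do not use that $\varphi$ is square or invertible. The proof of Eq. (4) uses only that its columns are distinct. Take $m$ to be the smallest entry of any channel in $\mathcal K$. For a given $\varepsilon>0$, one measure $\nu$ then satisfies Eq. (6) for every $F_i$, with the corresponding function $v_i$.

Passing from indicators to nonnegative Borel functions $h$, Eq. (6) becomes $\int h\,d\nu\le\int(h\circ F_i)\,e^{\varepsilon-v_i}\,d\nu$. Taking $h=(we^{v_i})\circ F_i^{-1}$ for a nonnegative Borel function $w$ gives

$$
\int(we^{v_i})\circ F_i^{-1}\,d\nu\le e^\varepsilon\int w\,d\nu. \tag{A3}
$$

Let $T_n=\sum_{i=1}^n v_i(\eta_i)$, viewed as a function of $\eta_0$. Apply Eq. (A3) for $i=1,\dots,n$ in turn, with $w(\eta_i)=\exp\sum_{j=i+1}^n v_j(\eta_j)$. This yields $\int e^{T_n}d\nu\le e^{n\varepsilon}$.

The series $\sum_n e^{T_n-2n\varepsilon}$ is therefore integrable, and hence finite almost everywhere. So almost every $\eta_0$ has $T_n\le2n\varepsilon$ for all large $n$. Letting $\varepsilon$ run through $1,\frac12,\frac13,\dots$ shows that $T_n/n\to0$ for $\mu$-almost every $\eta_0$.

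Finally, fix $0<\kappa<\frac12$. The function $v$ is jointly continuous in $(\varphi,q,\gamma)$. By Eq. (4) and compactness, there is $c>0$, independent of $i$, such that $v_i(\gamma)\ge c$ whenever $1-\max_x\gamma(x)\ge\kappa$. Hence

$$
0\le\frac1n\sum_{i=1}^n\Big(1-\max_x\eta_i(x)\Big)\le\kappa+\frac{T_n}{cn}.
$$

Letting $n\to\infty$ and then $\kappa\to0$ completes the proof. ∎
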